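\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ini}{\operatorname{in}}
\newcommand{\grad}{\operatorname{grad}}

\title{\LARGE \bf A Sharp Bound on the Number of Experiments\\ Needed to Learn Circuit Modules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Models of genetic circuits often combine a known interconnection with modules whose input/output functions must be learned from data. Such a model has infinitely many unknowns, so the classical bounds on the number of experiments, which count parameters, do not apply.
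Here, we prove a finite bound for every analytic architecture, including cascades, feedback, shared resources, and unmeasured dynamics, and we find its best value. Consider \(n\) unknown analytic single-input modules, \(q\) states, and \(p\) parameters, and any analytic family of experiments that start from a common condition, such as ramps or dose--response curves. With probability one, every model that reproduces \(p+nq+n(n+1)/2+1\) randomly chosen response curves reproduces the whole family. The modules need not be generic, and the true system need not belong to the model class. For all \(n\ge1\), \(q\), and \(p\), we construct an architecture and a family for which every smaller set of experiments fails. We also prove that polynomial inputs of degree \(2q+1\) determine a model's response to all inputs. Hence, modules that can be identified at all can be identified from this many experiments, regardless of the number of inputs and of the size of the networks that represent them.
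\end{abstract}

\section{Introduction}

The modules of a genetic circuit interact through designed regulation and through the resources that they share \cite{gyorgy2015,qian2017}. The form of these interactions is often known, while the regulatory function of each module is not. A natural approach is to keep the known structure and to fit the unknown functions, for example with neural networks (NNETs) \cite{rackauckas2020,wang2025}. The hope is that the structure lets a few experiments stand in for a combinatorial screen of the inputs.

Wang, Sontag, and Del Vecchio \cite{wang2025} confirmed this for one architecture. They considered genes that compete for ribosomes at steady state, each with its own input and its own measured output, and showed that varying one input at a time identifies all the modules. They left more general models, dynamics, and noise for future work. Their design does not carry over: we show in Section~\ref{sec:example} that it can fail as soon as one reporter is removed. The underlying question is thus open. Does a known architecture always reduce the required data to a bounded number of response curves, and if so, to how many?

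In this paper, we answer this question for analytic systems with single-input modules. For \(n\) modules, \(q\) states, and \(p\) parameters, let
\begin{equation}
r(n,q,p):=p+nq+\frac{n(n+1)}{2}.
\label{eq:r}
\end{equation}
We prove that \(r+1\) random experiments, drawn from any prescribed analytic family with a common starting condition, are as informative as the entire family (Theorem~\ref{thm:main}). We also prove that \(r\) experiments can fail however they are chosen (Theorem~\ref{thm:sharp}). For counting experiments in the worst case, \(n\) arbitrary analytic functions are therefore worth exactly \(nq+n(n+1)/2\) real parameters.

We then show that polynomial inputs of degree \(2q+1\) are as informative as all inputs (Theorem~\ref{thm:poly}). At steady state, the resulting design consists of dose--response curves for random mixtures of the inducers. For parallel modules with an arbitrary analytic composition map, which is the general formulation of \cite{wang2025}, \(2n+p\) such curves suffice (Proposition~\ref{prop:parallel}). Finally, least squares on these designs is consistent under measurement noise (Theorem~\ref{thm:noise}).

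The proof examines the first Taylor coefficient at which a candidate model departs from the true response. This coefficient can have arbitrarily high order, so it involves arbitrarily many unknowns. Our main step shows that, once the earlier coefficients are held fixed, it has at most \(r\) degrees of freedom.

\textbf{Related Work.} The closest results are due to Sontag. For an analytic response with \(p\) parameters, \(p+1\) generic experiments separate a given system from all those distinguishable from it \cite{sontag1996}, and \(2p+1\) separate all distinguishable pairs \cite{sontag2002}. The case \(n=0\) of Theorem~\ref{thm:main} gives these two numbers, and our use of an incidence set is taken from these works. Later developments include algorithms for the number of experiments \cite{ovchinnikov2022}, partly prescribed designs \cite{sontag2026}, and random features \cite{wieck2026}. All of them concern finitely many parameters. Applied to a NNET model, the general bounds grow with the number of weights.

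Whether unknown functions are identifiable from unlimited data is studied for networks in \cite{vizuete2024,vizuete2025} and for differential equations in \cite{loman2026}. Our question is complementary, since we ask how many experiments can replace unlimited data.

If arbitrary waveforms are allowed, one can use universal inputs \cite{sussmann1979}. There is even a single smooth input that is universal for all analytic systems \cite{sontagwang2008}. That input cannot be analytic, and the result does not address prescribed protocols such as steps or ramps. Sufficient classes of simple inputs were studied for bilinear systems in \cite{swm2009}.

Our dimension count is inspired by Bol's bound on the number of abelian relations of a planar web. Our extremal example is modeled on the algebraic webs that attain Bol's bound \cite{pereira2015}. No result from web geometry is used in the proofs.

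\section{Problem Formulation}

\subsection{General System Formulation}
An \textit{architecture} \(\Sigma\) is a system of equations
\begin{equation}
\begin{aligned}
\dot x&=A(x,z,y,u,\theta), & x(0)&=x^0(\theta),\\
0&=B(x,z,y,u,\theta),\\
y_i&=f_i(z_i), & i&\in\{1,\dots,n\},\\
Y&=G(x,z,y,u,\theta).
\end{aligned}
\label{eq:sys}
\end{equation}
Here, \(x\in\R^q\) is the state, \(\theta\in\R^p\) is unknown, \(Y\) is the measured output, and \(u\in\R^d\) is the deviation of the input from a baseline. The vector \(z\in\R^s\), \(s\ge n\), is determined by the \(s\) equations \(B=0\). Its first \(n\) entries are the inputs to the unknown modules \(f_i\). Unknown initial states are included in \(\theta\), and a function used in several places is counted once for each use.

\begin{assumption}
The maps \(A,B,G\) are known and real-analytic for \((x,z,y,\theta)\) in an open set and \(u\) in an open set \(U\ni0\). The map \(x^0\) is known and real-analytic.
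\end{assumption}

\begin{definition}
A \textit{model} of \(\Sigma\) is a tuple \(\omega=(f_1,\dots,f_n,\theta,z^0)\), with \(f_i\) real-analytic on an open interval containing \(z_i^0\), such that at \(x=x^0(\theta)\), \(z=z^0\), \(u=0\) we have \(B(x,z,f(z),u,\theta)=0\) and the matrix
\[
J:=\frac{\partial}{\partial z}\big[B(x,z,f(z),u,\theta)\big]
\]
is invertible.
\end{definition}

The condition on \(J\) makes \eqref{eq:sys} well posed. We follow the solution with \(z(0)=z^0\) as long as it exists and \(J\) remains invertible. Hill functions at positive concentrations are admissible modules, and so are NNETs of any size with analytic activations, such as \(\tanh\) or softplus.

Steady-state problems are the case \(q=0\). The equilibrium concentrations are then entries of \(z\), and \(t\) is a dose rather than a time.

\subsection{Experiments}
An experiment applies an input \(u(\cdot)\) and records the curve \(Y(\cdot)\) on an interval \([0,T]\), \(T>0\). Two systems \textit{agree} on an input if their outputs coincide as long as both are defined. For analytic inputs, this is equivalent to equality of the Taylor series of the outputs at \(t=0\).

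\begin{definition}
Let \(\mathcal V\) be a connected open subset of a Euclidean space. An \textit{anchored family} is a \(U\)-valued map \(u(t,v)\), analytic near \(\{0\}\times\mathcal V\), such that \(u_c(0,v)=0\) for all \(v\in\mathcal V\) and every input channel \(c\) that appears in \(B\).
\end{definition}

Thus, a model starts from the same \((x^0,z^0)\) in all experiments of the family. Examples are the \textit{rays} \(u=tv\), polynomials with \(u(0)=0\), and sinusoids \(v_1\sin(v_2t)\). Steps are also allowed on channels that do not appear in \(B\), such as an inducer whose uptake is part of the dynamics.

We call the true system the \textit{plant}.

\begin{definition}
Let \(\mathcal U_0\subset\mathcal U\) be sets of inputs. The set \(\mathcal U_0\) is \textit{sufficient for \(\mathcal U\) at the plant} if every model of \(\Sigma\) that agrees with the plant on \(\mathcal U_0\) agrees with it on \(\mathcal U\). It is \textit{universally sufficient for \(\mathcal U\)} if any two models of \(\Sigma\) that agree on \(\mathcal U_0\) agree on \(\mathcal U\).
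\end{definition}

Following \cite{wang2025}, a plant \(\omega\) is \textit{modularly identifiable} on \(\mathcal U\), within a given class of models, if every \(\hat\omega\) in the class that agrees with \(\omega\) on \(\mathcal U\) has \(\hat\theta=\theta\) and \(\hat f_i=f_i\) for all \(i\). If \(\mathcal U_0\) is sufficient for \(\mathcal U\), then modular identifiability on \(\mathcal U_0\) and on \(\mathcal U\) are equivalent. Sufficiency also guarantees correct predictions when the modules are not identifiable.

\section{Model Structure Derivation}

\subsection{Gene Networks with Shared Ribosomes}
We start from the reduced gene expression equations of \cite{wang2025}. With the host mRNA at equilibrium and after rescaling, the mRNA \(x_i\) and protein \(X_i\) of gene \(i\) satisfy
\begin{equation}
\begin{aligned}
\dot x_i&=\delta_i\big(f_i(z_i)-x_i\big),\\
\dot X_i&=\gamma_i\Big(\frac{\theta_i x_i}{1+\sum_j x_j}-X_i\Big).
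\end{aligned}
\label{eq:gene}
\end{equation}
The setting of \cite{wang2025} is the steady state of \eqref{eq:gene} with \(z_i=u_i\) and \(Y=X\). In \eqref{eq:sys}, the regulators \(z_i\) and the output may instead be any known analytic functions of the inducers and proteins. This covers cascades, feedback loops, and circuits with one reporter.

At steady state, we have \(q=0\) and \(p=n\), so that \(r+1=(n+1)(n+2)/2\). For time courses with unknown rates and initial state, we have \(q=2n\) and \(p=5n\), so that \(r+1=(5n+1)(n+2)/2\). Neither number depends on the wiring.

\subsection{Examples}
\label{sec:example}
\textit{One reporter.} Take two genes at steady state, with positive \(f_1,f_2\) and \(f_1'(0)f_2'(0)\ne0\), and measure only the first protein. Then
\[
h(u):=\frac1{Y}=\frac1{\theta_1}+\frac{1+f_2(u_2)}{\theta_1f_1(u_1)}.
\]
Given any \(\hat\theta_1\) near \(\theta_1\), set \(\hat f_2(0)=f_2(0)\). Solve \(\hat h=h\) on the \(u_1\)-axis for \(\hat f_1\), and then on the \(u_2\)-axis for \(\hat f_2\). The new model fits all one-at-a-time data near the baseline. However,
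\[
\partial_1\partial_2\hat h(0)=\frac{\partial_1h(0)\,\partial_2h(0)}{h(0)-1/\hat\theta_1}
\]
changes with \(\hat\theta_1\). These data therefore do not determine the response to combined inputs.

\textit{Role of the hypotheses.} Let \(Y=f_1(u_1)f_2(u_2)\), and let the plant have zero output. Given finitely many one-at-a-time sweeps, from any baselines, choose nonzero polynomials \(f_1,f_2\) that vanish at the values held fixed. This model fits the data and differs from the plant, so the anchoring condition cannot be dropped. Given finitely many rays, choose bump functions \(f_1,f_2\) whose product is supported off the rays. Hence, analyticity cannot be weakened to smoothness. Lastly, an unrestricted two-input module \(Y=f(u_1,u_2)\) can be a product of linear forms that vanish on the rays. The modules must therefore have one input each.

\section{Case of the Linearized System}

For a real vector space \(\mathcal S\) of formal power series in \(t\), whose coefficients are functions of \(v\), define
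\[
\ini_k\mathcal S:=\{c \mid \mathcal S \text{ contains a series } c\,t^k+O(t^{k+1})\}.
\]
This is a real vector space of functions of \(v\). In this section, we bound its dimension, uniformly in \(k\), when \(\mathcal S\) is the space of output sensitivities of a model.

\subsection{Sums of Differential Operators}
Here, \(v\) is a scalar in an open interval, and \(\F\) is the field of quotients of real-analytic functions on that interval. Let
\[
\mathcal O=\F[[t]],\qquad \partial=\frac{\partial}{\partial v},\qquad D=t\frac{\partial}{\partial t}.
\]
Let \(\mathcal A\) be the ring of differential operators \(\sum_j a_jD^j\), with finitely many nonzero \(a_j\in\mathcal O\). The \textit{order} of an operator is its degree in \(D\). The \textit{valuation} of a nonzero series is its lowest power of \(t\). We have \(Dt=t(D+1)\), and \(D(a)\in t\mathcal O\) for all \(a\in\mathcal O\). Hence, \(t\mathcal A=\mathcal At\), and \(\mathcal A/t\mathcal A\) is the commutative polynomial ring \(\F[D]\).

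Fix \(\zeta_1,\dots,\zeta_n\in t\mathcal O\). For \(Q\in\mathcal A^n\) and a tuple \(\phi=(\phi_1,\dots,\phi_n)\) of real polynomials, write
\[
\langle Q,\phi\rangle:=\sum_{i=1}^nQ_i\big(\phi_i(\zeta_i)\big)\in\mathcal O.
\]

\begin{proposition}
\label{prop:key}
Let the entries of \(P\in\mathcal A^n\) have order at most \(q\), and let \(\mathcal S\) be the space of all \(\langle P,\phi\rangle\). Then, for every \(k\ge0\),
\[
\dim_\R\ini_k\mathcal S\le r_0:=nq+\frac{n(n+1)}2 .
\]
\end{proposition}
\begin{proof}
We construct a nonzero linear differential equation in \(v\), of order at most \(r_0\), that all elements of \(\ini_k\mathcal S\) satisfy.

\textit{Step 1: Differentiation in \(v\).} If \(\zeta_i\ne0\), its valuation is positive, so \(D\zeta_i\) has the same valuation. Therefore, \(\mu_i:=\partial\zeta_i/D\zeta_i\) belongs to \(\mathcal O\). If \(\zeta_i=0\), set \(\mu_i=0\). In both cases, \(\partial(\phi_i(\zeta_i))=\mu_iD(\phi_i(\zeta_i))\). Define
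\[
\nabla Q:=\big(Q_i'+Q_i\,\mu_iD\big)_{i=1}^n\in\mathcal A^n,
\]
where the prime applies \(\partial\) to the coefficients and the product is composition of operators. The map \(\nabla\) raises orders by at most one. For \(R\in\mathcal A\), it satisfies
\begin{equation}
\langle\nabla Q,\phi\rangle=\partial\langle Q,\phi\rangle,\quad
\nabla(RQ)=R'Q+R\nabla Q.
\label{eq:leibniz}
\end{equation}
Let \(M:=\sum_{l\ge0}\mathcal A\,\nabla^lP\). This is a left \(\mathcal A\)-submodule of \(\mathcal A^n\), and it is stable under \(\nabla\).

\textit{Step 2: Growth of \(M\).} Let \(M_j\) be the set of elements of \(M\) of order at most \(j\). Since \(\mathcal O\) is a principal ideal domain, \(M_j\) is free over \(\mathcal O\), of some finite rank \(h_j\). Let \(E_j\subset\mathcal O^n\) be the set of coefficients of \(D^j\) in elements of \(M_j\), so that \(E_j\cong M_j/M_{j-1}\). Left multiplication by \(D\) gives \(E_j\subset E_{j+1}\). This chain stabilizes because \(\mathcal O\) is Noetherian. Let \(\rho\le n\) be its final rank. Adding the ranks of \(E_0,\dots,E_j\), we obtain
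\begin{equation}
h_j\le\rho(j+1),\qquad h_j=\rho j+O(1).
\label{eq:growth}
\end{equation}
Moreover, \(E_{j+1}=E_j\) implies \(M_{j+1}=M_j+DM_j\), by cancellation of the top coefficient.

\textit{Step 3: Reduction modulo \(t\).} The quotient \(\bar M:=M/tM\) is an \(\F[D]\)-module on which \(\nabla\) acts. Multiplication by \(t\) preserves orders, so \(M_j\cap tM=tM_j\). The image \(\bar M_j\) of \(M_j\) in \(\bar M\) therefore has dimension \(h_j\) over \(\F\). For all large \(j\), we have \(\bar M_{j+1}=\bar M_j+D\bar M_j\). Hence, \(\bar M\) is finitely generated over \(\F[D]\), and \(\dim_\F\bar M_j=(\operatorname{rank}\bar M)\,j+O(1)\). By \eqref{eq:growth}, the rank is \(\rho\). Thus,
\begin{equation}
\bar M\cong\mathcal T\oplus\F[D]^\rho,
\label{eq:split}
\end{equation}
where the torsion submodule \(\mathcal T\) has finite dimension \(\tau\) over \(\F\).

\textit{Step 4: Bound on the torsion.} Let \(\bar P\) be the image of \(P\). The \(\rho\)-dimensional space \(\F(D)\otimes_{\F[D]}\bar M\) is spanned by the elements \(\nabla^l\bar P\), and \(\nabla\) extends to it by the quotient rule. If some \(\nabla^l\bar P\) lies in the span of its predecessors, then by \eqref{eq:leibniz} that span is stable under \(\nabla\), so it is the whole space. It follows that \(\bar P,\nabla\bar P,\dots,\nabla^{\rho-1}\bar P\) are independent over \(\F[D]\).

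For large \(j\), the space \(\bar M_j\) contains \(\mathcal T\). It also contains
\[
D^a\nabla^l\bar P,\qquad 0\le l<\rho,\quad 0\le a\le j-q-l,
\]
and these elements are \(\F\)-independent modulo \(\mathcal T\). Therefore,
\[
\tau+\sum_{l=0}^{\rho-1}(j+1-q-l)\le h_j\le\rho(j+1),
\]
which gives \(\tau\le\rho q+\rho(\rho-1)/2\).

\textit{Step 5: The differential equation.} By \eqref{eq:split}, the space \(\bar M/(D-k)\bar M\) has dimension at most \(\tau+\rho\le r_0\) over \(\F\). Hence, there are \(\lambda_0,\dots,\lambda_{r_0}\in\F\), not all zero, and \(Q,\tilde Q\in M\) such that
\begin{equation}
\sum_{l=0}^{r_0}\lambda_l\nabla^lP=tQ+(D-k)\tilde Q.
\label{eq:relation}
\end{equation}
Suppose that \(\langle P,\phi\rangle=c\,t^k+O(t^{k+1})\). Both \(\partial\) and \(\mathcal A\) preserve \(t^k\mathcal O\), so \(\langle Q,\phi\rangle\) and \(\langle\tilde Q,\phi\rangle\) lie in \(t^k\mathcal O\). Both \(t\) and \(D-k\) map \(t^k\mathcal O\) into \(t^{k+1}\mathcal O\). Pairing \eqref{eq:relation} with \(\phi\) and taking the coefficient of \(t^k\), we obtain
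\[
\sum_{l=0}^{r_0}\lambda_l\,\partial^lc=0.
\]
This equation does not depend on \(\phi\), and its solutions in \(\F\) form a real vector space of dimension at most \(r_0\).
\end{proof}

\subsection{Output Sensitivities}
We now return to an anchored family with \(\mathcal V\) of any dimension. Fix a model and one entry of the output, again denoted by \(Y\). By anchoring, \(\zeta_i(t,v):=z_i(t,v)-z_i^0\) vanishes at \(t=0\).

Perturb \(\theta\) in the direction \(\eta\in\R^p\), and \(f_i\) in the direction \(\phi_i(\,\cdot-z_i^0)\), where \(\phi_i\) is a polynomial. To first order, \(\delta y_i=f_i'(z_i)\delta z_i+\phi_i(\zeta_i)\). Since \(J\) is invertible, the linearization of \(B=0\) expresses \(\delta z\), including its initial value, linearly in \(\delta x\), \(\eta\), and the \(\phi_i(\zeta_i)\). What remains is a linear differential equation for \(\delta x\in\R^q\), whose initial value is linear in \(\eta\). Variation of constants gives
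\begin{multline}
\delta Y=\sum_{i=1}^na_i\,\phi_i(\zeta_i)+\sum_{j=1}^p\chi_j\eta_j\\
+\sum_{l=1}^qC_l\int_0^t\sum_{i=1}^nb_{li}\,\phi_i(\zeta_i)\,dt' .
\label{eq:sens}
\end{multline}
The functions \(a_i,\chi_j,C_l,b_{li}\) are analytic near \(\{0\}\times\mathcal V\) and do not depend on \((\phi,\eta)\). Let \(\mathcal S_\omega\) be the space of Taylor series in \(t\) of all the functions \eqref{eq:sens}.

\begin{proposition}
\label{prop:sens}
For every model \(\omega\) and every \(k\ge0\), we have \(\dim_\R\ini_k\mathcal S_\omega\le r(n,q,p)\).
\end{proposition}
\begin{proof}
We first reduce to scalar \(v\). Suppose that \(c_0,\dots,c_r\in\ini_k\mathcal S_\omega\) are independent. By analyticity, they are independent on a ball in \(\mathcal V\). The ball then contains \(r+1\) points at which their matrix of values is nonsingular. By the Weierstrass theorem, some polynomial arc in the ball passes arbitrarily close to these points. The \(c_a\) remain independent on such an arc, and restriction to it preserves the form \eqref{eq:sens}. We may thus work over \(\mathcal O\), where integration in \(t\) is termwise and \(\F\)-linear.

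Setting \(\eta=0\) lowers \(\dim\ini_k\) by at most \(p\). It therefore suffices to prove the bound \(r_0\) when \(\eta=0\).

The \(\F\)-span of the \(C_l\) has a basis whose elements have distinct valuations. After changing the \(b_{li}\), we may assume that the \(C_l\) are such a basis, with valuations \(k_l\). A term with \(k_l\ge k\) contributes \(O(t^{k+1})\) to \eqref{eq:sens}, so deleting it does not change \(\ini_k\). Let \(C_1,\dots,C_{q'}\) be the remaining elements, with \(q'\le q\).

Define \(L_0=1\) and, recursively,
\[
L_l=(D-\beta_l)L_{l-1},\qquad
\beta_l=\frac{D\big(L_{l-1}(C_l)\big)}{L_{l-1}(C_l)}.
\]
Since the \(k_l\) are distinct, induction shows that \(L_{l-1}(C_l)\) has valuation \(k_l\) and that \(\beta_l=k_l+O(t)\). The operator \(L:=L_{q'}\in\mathcal A\) annihilates every \(C_l\), and
\begin{equation}
L\big(c\,t^k+O(t^{k+1})\big)=\prod_{l=1}^{q'}(k-k_l)\,c\,t^k+O(t^{k+1}).
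\label{eq:lead}
\end{equation}
The product is nonzero because all \(k_l<k\).

As \(L(C_l)=0\), the composition of \(L\) with multiplication by \(C_l\) equals \(R_lD\), for some \(R_l\in\mathcal A\) of order less than \(q'\). Hence, \(L(C_l\int_0^tg\,dt')=R_l(tg)\) for all \(g\in\mathcal O\). It follows that \(L(\delta Y)=\langle P,\phi\rangle\) for a fixed \(P\in\mathcal A^n\) of order at most \(q\). Equation \eqref{eq:lead} and Proposition~\ref{prop:key} give the bound \(r_0\).
\end{proof}

\section{Case of the Nonlinear System}

\subsection{Sufficient Sets of Experiments}
Proposition~\ref{prop:sens} holds at every model, however degenerate. This is what allows us to obtain a global statement from it. Below, ``almost every'' refers to Lebesgue measure, so the conclusions hold with probability one when the experiments are drawn from any density.

\begin{theorem}
\label{thm:main}
Let \(u(t,v)\) be an anchored family for \(\Sigma\), and let \(\mathcal U\) be the set of its inputs.

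(a) Let the plant be any system whose response \(Y^*(t,v)\) is analytic near \(\{0\}\times\mathcal V\). If \(N\ge r(n,q,p)+1\), then for almost every \((v^1,\dots,v^N)\in\mathcal V^N\), the inputs \(u(\cdot,v^j)\) are sufficient for \(\mathcal U\) at the plant.

(b) If \(N\ge r(2n,2q,2p)+1\), then for almost every \((v^1,\dots,v^N)\), these inputs are universally sufficient for \(\mathcal U\).
\end{theorem}
\begin{proof}
We use the standard fact that the common zero set of any family of analytic functions on an analytic manifold is a countable union of analytic submanifolds. It follows by induction on the dimension. On each connected component, either all the functions vanish, or one of them, \(g\), does not. In the latter case, the zeros of \(g\) are covered, in charts, by the countably many hypersurfaces \(\{\partial^\alpha g=0,\ \grad\partial^\alpha g\ne0\}\).

To prove (a), it is enough to treat each entry of the output separately. Write
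\[
Y_\omega(t,v)-Y^*(t,v)=\sum_{l\ge0}g_l(\omega,v)\,t^l .
\]
Differentiating \eqref{eq:sys} at \(t=0\) shows that \(g_l\) involves the modules only through their derivatives of order at most \(l\) at \(z^0\).

Let \(\mathcal M_k\) be the set of models whose modules are polynomials of degree at most \(k+1\). By the implicit function theorem, \(\mathcal M_k\) is an analytic manifold, on which \(\theta\) and the coefficients of the modules are local coordinates. The functions \(g_l\) are analytic on \(\mathcal M_k\times\mathcal V\).

Call \((v^1,\dots,v^N)\) bad if some model \(\omega\) agrees with the plant on these inputs but not on \(\mathcal U\). For such an \(\omega\), let \(k\) be the least index with \(g_k(\omega,\cdot)\not\equiv0\). Replace its modules by their Taylor polynomials of degree \(k+1\) at \(z^0\). This yields a point of \(\mathcal M_k\), again denoted by \(\omega\), with the same \(g_0,\dots,g_k\). Since \(\mathcal V\) is connected, \(g_k(\omega,\cdot)\) vanishes to a finite positive order at each \(v^j\). Hence, there are multi-indices \(\alpha_1,\dots,\alpha_N\) such that
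\begin{align}
g_l(\omega,v)&=0 &&\forall\,l<k,\ \forall\,v\in\mathcal V,\label{eq:inc1}\\
\partial_v^{\alpha_j}g_k(\omega,v^j)&=0 &&\forall\,j,\label{eq:inc2}\\
\xi_j:=\grad_v\partial_v^{\alpha_j}g_k(\omega,v^j)&\ne0 &&\forall\,j.\label{eq:inc3}
\end{align}
For fixed \(k\) and \(\alpha_1,\dots,\alpha_N\), these conditions define a countable union of submanifolds of \(\mathcal M_k\times\mathcal V^N\). There are countably many choices of \(k\) and the \(\alpha_j\). It thus suffices to show that each such submanifold \(Z\) projects to a null set in \(\mathcal V^N\).

Fix a point of \(Z\), and let \((\phi,\eta,\delta v^1,\dots,\delta v^N)\) be tangent to \(Z\) there. Differentiating \eqref{eq:inc1} shows that the sensitivity \eqref{eq:sens} has the form \(\delta Y=c\,t^k+O(t^{k+1})\). In particular, \(c\in\ini_k\mathcal S_\omega\). Differentiating \eqref{eq:inc2} gives
\[
\xi_j\cdot\delta v^j=-\partial_v^{\alpha_j}c(v^j),\qquad j\in\{1,\dots,N\}.
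\]
By Proposition~\ref{prop:sens}, the vector \((\xi_j\cdot\delta v^j)_{j=1}^N\) is confined to a subspace of \(\R^N\) of dimension at most \(r<N\). By \eqref{eq:inc3}, this vector would take all values in \(\R^N\) if the \(\delta v^j\) were arbitrary. The differential of the projection \(Z\to\mathcal V^N\) is therefore nowhere surjective. By Sard's theorem, its image has measure zero, which proves (a).

For (b), drive two copies of \(\Sigma\) with the same input, and take the difference of their outputs. This architecture has \(2n\) modules, \(2q\) states, and \(2p\) parameters, and its models are the pairs of models of \(\Sigma\). Apply (a) to it with \(Y^*=0\).
\end{proof}

\vspace{\baselineskip}

Part (a) does not require the plant to be a model of \(\Sigma\), so it also detects unmodeled effects. If no model explains the whole family, then, almost surely, no model explains the \(r+1\) experiments.

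When each module has its own input, the count becomes linear in \(n\).

\begin{proposition}
\label{prop:parallel}
Let \(Y=G(f_1(u_1),\dots,f_n(u_n),\theta)\), where \(n\ge1\) and \(G\) is any analytic map, and let \(u=tv\). Then Theorem~\ref{thm:main}(a) holds for \(N\ge2n+p\).
\end{proposition}
\begin{proof}
By the preceding proof, it suffices to show that \(\dim\ini_k\mathcal S\le2n-1\), where \(\mathcal S\) consists of the sensitivities with \(\eta=0\). These have the form \(\sum_ia_i(u)\phi_i(u_i)\), and the power of \(t\) is the total degree in \(u\). Omit the indices with \(a_i\equiv0\). Let \(\bar a_i\) be the lowest homogeneous part of \(a_i\), let \(o_i\) be its degree, and let \(\nu_l\le n\) be the number of indices with \(o_i\le l\).

Modulo terms of degree greater than \(k\), the space \(\mathcal S\) is spanned by the \(a_iu_i^b\) with \(o_i+b\le k\). Therefore,
\[
\sum_{l\le k}\dim\ini_l\mathcal S\le\sum_{l\le k}\nu_l .
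\]
On the other hand, \(\ini_l\mathcal S\) contains the \(\nu_l\) forms \(\bar a_iu_i^{l-o_i}\). If their linear relations form a space of dimension \(e_l\), then \(\dim\ini_l\mathcal S\ge\nu_l-e_l\). Hence, \(\dim\ini_k\mathcal S\le n+\sum_{l<k}e_l\).

The last sum is at most the dimension of the space of polynomial solutions of \(\sum_i\bar a_i(u)\phi_i(u_i)\equiv0\). Choose \(u^0\) with all \(\bar a_i(u^0)\ne0\). If a solution has all \(\phi_i(u_i^0)=0\), then varying \(u_i\) alone from \(u^0\) gives \(\phi_i=0\). A solution is thus determined by the values \(\phi_i(u_i^0)\), which satisfy one nontrivial linear equation. This gives \(\sum_le_l\le n-1\).
\end{proof}

\vspace{\baselineskip}

For \(n\) genes that share ribosomes and have a single reporter, only one \(\theta_i\) enters the output. Hence, \(2n+1\) random dose--response curves determine the output on all input combinations. Section~\ref{sec:example} showed that one-at-a-time data from the baseline do not.

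\subsection{Optimality of the Bound}

\begin{theorem}
\label{thm:sharp}
Let \(n\ge1\) and \(q,p\ge0\).

(a) There are an architecture with polynomial \(A,B,G\), a family of rays, and a plant that is a model of the architecture, such that no set of \(r(n,q,p)\) inputs of the family is sufficient for it at the plant. If \(q=0\), this also holds for the family of all rays.

(b) If \(q=0\), the number in Theorem~\ref{thm:main}(b) cannot be lowered either.
\end{theorem}
\begin{proof}
We use three inputs and the rays \(u=(t,vt,wt)\), with \((v,w)\in\R^2\). We construct models with responses \(t^K\psi(v,w)\), where \(\psi\) ranges, up to scale, over a space of dimension \(r+1\).

\textit{Step 1: The modules.} Let \(m=n+q-1\), and set
\begin{gather*}
\ell_i=iu_1-u_2,\quad \pi_i=\prod_{j\ne i}\ell_j,\quad \pi=\prod_{j=1}^n\ell_j,\\
\gamma_i=\prod_{j\ne i}(i-j)^{-1}.
\end{gather*}
By Lagrange interpolation, \(\sum_i\gamma_ih(i)=0\) for every polynomial \(h\) of degree at most \(n-2\). Define the module inputs by \((1+u_3\pi_i)z_i=u_1\pi_i\), and let
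\[
g=\sum_{i=1}^n\gamma_i\,\pi_i^{q+1}\big[\ell_i(1+u_3\pi_i)\big]^m\,y_i .
\]
Let \(\mathcal Q\) be the span of the monomials \(\xi^aw^b\) with \(a\le n-1\) and \(a+b\le m\). Then
\[
\dim\mathcal Q=\sum_{a=0}^{n-1}(n+q-a)=nq+\frac{n(n+1)}2 .
\]
For \(Q(\xi,w)\in\mathcal Q\), take the polynomial modules \(f_i(z)=z^mQ(i,1/z)\).

On a ray with \(v\notin\{1,\dots,n\}\), we have \(\pi=t^n\Pi(v)\), where \(\Pi(v)=\prod_j(j-v)\). We also have
\[
\frac1{z_i}=w+\frac{i-v}{\pi},\qquad \pi_i=\frac{\pi}{t(i-v)},
\]
and \(\ell_i(1+u_3\pi_i)z_i=t\pi\). Expanding \(Q(i,1/z_i)\) around \(w\) gives
\begin{gather*}
g=t^{n-2}\sum_{l=0}^m\pi^{n+2q-l}\,\Gamma_l,\\
\Gamma_l=\frac1{l!}\sum_{i=1}^n\gamma_i(i-v)^{l-q-1}\,\partial_w^lQ(i,w).
\end{gather*}
For \(l>q\), the function \((\xi-v)^{l-q-1}\partial_w^lQ(\xi,w)\) is a polynomial in \(\xi\) of degree at most \((l-q-1)+(m-l)=n-2\). Hence, \(\Gamma_l=0\) for \(l>q\), and
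\[
g=\sum_{l=0}^qt^{e_l}\,\Pi^{n+2q-l}\,\Gamma_l .
\]
Here, the exponents \(e_l=n-2+n(n+2q-l)\) are distinct and nonnegative. The coefficients are polynomials in \((v,w)\), so the identity extends to all \(v\).

\textit{Step 2: The states.} Choose \(\kappa_1,\dots,\kappa_q\) by partial fractions so that
\[
R(e):=1+\sum_{a=1}^q\frac{\kappa_a}{e+a}=\prod_{l=1}^q\frac{e-e_l}{e+l}.
\]
Let \(\dot x_a=u_1^{a-1}g\) and \(x_a(0)=0\) for \(a\in\{1,\dots,q\}\), and let
\[
Y_0=u_1^qg+\sum_{a=1}^q\kappa_au_1^{q-a}x_a .
\]
A term \(t^e\) in \(g\) contributes \(R(e)t^{e+q}\) to \(Y_0\). Therefore, \(Y_0=R(e_0)\,t^{e_0+q}\,\Pi^{n+2q}\,\Gamma_0\), with \(R(e_0)\ne0\).

\textit{Step 3: The parameters.} Add to \(z\) an entry \(\sigma\), subject to \(\sigma^2=\sigma\). The matrix \(J\) is invertible at the baseline for both \(\sigma=0\) and \(\sigma=1\). Writing \(\theta_0\) for \(\sigma\), define
\[
Y=u_1^{m+p+1}Y_0+\sum_{j=0}^p\theta_j\,u_1^{e_0+q+p-j}u_3^{m+1+j}.
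\]
On the rays, \(Y=t^K\psi(v,w)\), where \(K=e_0+q+m+p+1\) and
\[
\psi=R(e_0)\,\Pi^{n+2q}\sum_{i=1}^n\frac{\gamma_iQ(i,w)}{(i-v)^{q+1}}+\sum_{j=0}^p\theta_jw^{m+1+j}.
\]
The linear map \((Q,\theta_0,\dots,\theta_p)\mapsto\psi\) is injective on \(\mathcal Q\times\R^{p+1}\). Indeed, the first sum has degree at most \(m\) in \(w\), so \(\psi=0\) forces all \(\theta_j=0\). The distinct poles in \(v\) then force \(Q(i,\cdot)=0\) for all \(i\), and thus \(Q=0\).

The domain of this map has dimension \(r+1\). Given any \(r\) rays of the family, some nonzero \(\psi\) therefore vanishes on all of them. After scaling, we have \(\theta_0\in\{0,1\}\), so \(\psi\) comes from a model. Let the plant be the model with zero modules, \(\theta=0\), and \(\sigma=0\), whose output is zero. The two models agree on the given rays but not on the family.

If \(q=0\), the output of each of these models is a homogeneous polynomial in \(u\). Any ray in \(\R^3\) then imposes at most one linear condition, and the same argument applies. This proves (a).

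\textit{Step 4: Pairs of models.} For (b), carry out the construction with \(2n\) modules, \(2p\) parameters, and \(q=0\). Write its output as \(Y'+Y''+\theta_0W(u)\), where \(Y'\) involves the first \(n\) modules and \(p\) parameters, and \(Y''\) involves the others. Now define an architecture with \(n\) modules, \(p\) parameters, and a switch \(\sigma^2=\sigma\). For \(\sigma=1\), it uses the module inputs of \(Y'\) and has output \(Y'+W\). For \(\sigma=0\), it uses those of \(Y''\) and has output \(-Y''\). Linear interpolation in \(\sigma\) puts it in the form \eqref{eq:sys}.

The differences of its responses include every \(t^K\psi\) with \(\theta_0=1\). For almost every choice of \(r(2n,0,2p)\) rays, evaluation on these rays is bijective on the space of all \(\psi\) with \(\theta_0=0\). Hence, some \(\psi\) with \(\theta_0=1\) vanishes on all of them, and the rays are not universally sufficient.
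\end{proof}

\subsection{Modular Identifiability and Prediction}
Theorem~\ref{thm:main} passes from finitely many experiments to a family. We next pass from one explicit family to all inputs. Let \(\mathcal P_b\) be the space of polynomial inputs of degree at most \(b\) with \(u(0)=0\). Let \(\mathcal U_{\mathrm{all}}\) be the set of all continuous inputs with \(u(0)=0\).

\begin{theorem}
\label{thm:poly}
Consider two models, possibly of different architectures, with \(q\) and \(q^*\) states. If they agree on \(\mathcal P_{q+q^*+1}\), then they agree on \(\mathcal U_{\mathrm{all}}\).
\end{theorem}
\begin{proof}
Let \(\bar q=q+q^*\) and \(\mathcal P=\mathcal P_{\bar q+1}\). For a polynomial input \(u\) with \(u(0)=0\), let \(\Delta(u)\in\R[[t]]\) be the Taylor series of one entry of the difference of the outputs. As in \eqref{eq:sens}, the derivative of \(\Delta\) at \(u\) in the direction \(h\) is
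\[
(\mathcal K_uh)(t)=a(t)h(t)+\int_0^tH(t,t')h(t')\,dt',
\]
where \(H(t,t')=\sum_{l=1}^{\bar q}C_l(t)b_l(t')\). The initial point is fixed, so every Taylor coefficient of \(\Delta(u)\), \(a\), and \(H\) is a polynomial in the coefficients of \(u\). For each input channel, the matrix \((H_{ij})\) of coefficients of \(t^i(t')^j\) in \(H\) has rank at most \(\bar q\).

Suppose that \(\Delta(w)\ne0\) for some polynomial input \(w\) with \(w(0)=0\). Expand
\[
\Delta(u+\epsilon w)=\sum_{m\ge0}\epsilon^m\Delta_m(u),\qquad u\in\mathcal P.
\]
Let \(m\) be the least index for which \(\Delta_m\) is not identically zero on \(\mathcal P\). It exists because \(\Delta(w)\ne0\), and \(m\ge1\) by hypothesis. Fix \(u\in\mathcal P\) with \(\Delta_m(u)\ne0\). Differentiating in \(\epsilon\) and in \(u\) gives
\begin{align*}
\mathcal K_{u+\epsilon w}\,w&=m\epsilon^{m-1}\Delta_m(u)+O(\epsilon^m),\\
\mathcal K_{u+\epsilon w}\,h&=O(\epsilon^m),\qquad\forall\,h\in\mathcal P.
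\end{align*}
Let \(\epsilon^\mu(a^0,H^0)\) be the lowest nonzero term in the expansion of \((a,H)\) in \(\epsilon\). The first identity shows that \(\mu\le m-1\). The second then shows that the operator \(\mathcal K^0\) defined by \((a^0,H^0)\) annihilates \(\mathcal P\).

Restrict to a channel on which \((a^0,H^0)\ne0\). The matrix \((H^0_{ij})\) has rank at most \(\bar q\), since it is the entrywise limit of \(\epsilon^{-\mu}(H_{ij})\). Let \(a^0_e\) be the coefficient of \(t^e\) in \(a^0\). Choose the least \(e\) such that \(a^0_e\ne0\), or \(H^0_{ij}\ne0\) for some \(i+j=e-1\). Then
\begin{gather*}
\mathcal K^0t^k=R(k)\,t^{k+e}+O(t^{k+e+1}),\\
R(k)=a^0_e+\sum_{i+j=e-1}\frac{H^0_{ij}}{k+j+1}.
\end{gather*}
We have \(H^0_{ij}=0\) for \(i+j<e-1\). The nonzero entries with \(i+j=e-1\) therefore form the diagonal of a triangular submatrix, so there are at most \(\bar q\) of them. Their poles in \(R\) are distinct. Thus, \(R\) is a nonzero rational function with at most \(\bar q\) zeros. However, \(R(1)=\dots=R(\bar q+1)=0\), since \(\mathcal K^0\) annihilates \(\mathcal P\). This is a contradiction.

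The models therefore agree on all polynomial inputs with \(u(0)=0\). Finally, let \(u\in\mathcal U_{\mathrm{all}}\), and suppose that both solutions exist on \([0,T]\). Approximate \(u\) uniformly by such polynomials. By the implicit function theorem and continuous dependence on inputs, the corresponding solutions eventually exist on \([0,T]\) and converge uniformly. Hence, the models agree on \(u\).
\end{proof}

\vspace{\baselineskip}

\begin{corollary}
\label{cor:all}
Let the plant be a model of \(\Sigma\). Then almost every choice of \(r(n,q,p)+1\) inputs in \(\mathcal P_{2q+1}\) is sufficient for \(\mathcal U_{\mathrm{all}}\) at the plant. In particular, the plant is modularly identifiable on these inputs if and only if it is modularly identifiable on \(\mathcal U_{\mathrm{all}}\). Almost every choice of \(r(2n,2q,2p)+1\) such inputs has these properties for all plants at once.
\end{corollary}
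\begin{proof}
The space \(\mathcal P_{2q+1}\), parametrized by its coefficients, is an anchored family. Apply Theorem~\ref{thm:main}, and then Theorem~\ref{thm:poly} with \(q^*=q\).
\end{proof}

\vspace{\baselineskip}

For \(q=0\), the inputs in Corollary~\ref{cor:all} are rays, and both counts are optimal by Theorem~\ref{thm:sharp}.

\subsection{Approximate Fit and Noise}
We now transfer these results to inexact data. Let \(u^1,\dots,u^N\) be inputs given by Corollary~\ref{cor:all} for a plant \(\omega^*\). Let \(\mathcal C\) be a compact metric space of models that contains \(\omega^*\). Assume that the responses \(Y^j_\omega\) to \(u^j\) exist on \([0,T]\) and depend continuously on \(\omega\in\mathcal C\) in the uniform norm. The training error is
\[
E(\omega):=\sum_{j=1}^N\int_0^T|Y_\omega^j(t)-Y_{\omega^*}^j(t)|^2\,dt .
\]
Let \(\mathcal E\colon\mathcal C\to[0,\infty)\) be any continuous function that vanishes on the models that agree with \(\omega^*\) on \(\mathcal U_{\mathrm{all}}\). It may be the prediction error on test inputs. For a modularly identifiable plant, it may also be the error in the modules and parameters. Part (a) below uses compactness in the same way as \cite[Theorem~2]{wang2025}.

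\begin{theorem}
\label{thm:noise}
(a) For every \(\epsilon>0\), there is a \(\delta>0\) such that \(E(\omega)<\delta\) implies \(\mathcal E(\omega)<\epsilon\).

(b) Sample each of the \(N\) responses at \(S\) independent uniform times in \([0,T]\), with independent, identically distributed additive noise of zero mean and finite variance. If \(\hat\omega_S\) is a least-squares fit over \(\mathcal C\), then \(\mathcal E(\hat\omega_S)\to0\) almost surely as \(S\to\infty\).

(c) Suppose that \(\mathcal C\) is parametrized by a compact box of any dimension, such as a box of NNET weights, and that \(E\) and \(\mathcal E\) are analytic near the box. Then \(\mathcal E\le CE^\alpha\) on \(\mathcal C\), for some \(C,\alpha>0\).
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:all}, \(E(\omega)=0\) implies \(\mathcal E(\omega)=0\). Thus, \(E\) is bounded away from zero on the compact set \(\{\mathcal E\ge\epsilon\}\), which proves (a).

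For (b), the squared residual is continuous in \(\omega\in\mathcal C\) and has an integrable envelope. By the uniform strong law of large numbers, the sum of squared residuals divided by \(S\) converges almost surely, uniformly on \(\mathcal C\), to \(E/T\) plus a constant. Since \(E(\omega^*)=0\), we obtain \(E(\hat\omega_S)\to0\), and (a) applies.

Part (c) is the \L{}ojasiewicz inequality \cite[Theorem~6.4]{bierstone1988}. It states that if \(F_1,F_2\) are analytic near a compact box, and every zero of \(F_1\) in the box is a zero of \(F_2\), then \(|F_2|\le C|F_1|^\alpha\) on the box for some \(C,\alpha>0\).
\end{proof}

\section{Conclusion}
We have shown that knowing the architecture of an analytic circuit with single-input modules always reduces the data needed to learn it to a bounded number of response curves. The worst-case number is exactly \(p+nq+n(n+1)/2+1\). It does not depend on the number of inputs, the number of algebraic variables, or the complexity of the modules. Random polynomial inputs of bounded degree achieve this count for the full input/output behavior, whereas one-at-a-time sweeps can fail in any number.

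Our results have several limits. They transfer identifiability from all experiments to a few, but they do not decide whether a given circuit is identifiable. They count curves rather than samples, and the constants in Theorem~\ref{thm:noise} are not explicit. Since the proofs use analytic continuation, extrapolation may be poorly conditioned. Also, the architecture of Theorem~\ref{thm:sharp} is an algebraic construction, and particular circuits can need fewer experiments, as Proposition~\ref{prop:parallel} shows.

Two questions remain open. For \(q>0\), our lower bound uses ramps, and we do not know whether polynomial inputs of higher degree allow a smaller count in Corollary~\ref{cor:all}. It would also be useful to have explicit convergence rates under noise, which could guide the choice among sufficient designs.

\end{document}
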